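# Multistage Stochastic Programming with Dependent Right-Hand Sides: Quadratic Stability and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the loss incurred when a multistage stochastic linear or convex program is solved under an estimated model of a serially dependent data process. Existing general guarantees are linear in the estimation error. We show that they can be squared when the uncertainty lies in the right-hand sides, without any strong convexity, uniqueness, or margin condition. Suppose that the data path has a log-concave density, with arbitrary dependence across the $T$ stages, and that costs are normalized to $[0,1]$. Then a policy that is optimal under any other model has regret at most $315\,TH^2$, where $H$ is the Hellinger distance between the two models. For smooth Markov data of dimension $p$, a kernel-weighted scenario tree built from $N$ trajectories attains regret $\tilde O(N^{-4/(p+4)})$. This is the square of the rate of Park, Jia, and Hanasusanto, and it is minimax optimal up to logarithms. The constant is polynomial in $T$ if the process is log-concave or non-expansive. Some such condition is necessary: within $O(\log N)$ stages, smooth Markov dependence can make right-hand side uncertainty almost as hard to learn as cost uncertainty.

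**Keywords:** multistage stochastic programming; Markov dependence; log-concavity; stability; minimax rates

## 1 Introduction

A multistage stochastic program describes a decision maker who alternates between observing random data and acting on it. In many multistage stochastic linear programs (MSLPs), the data are quantities such as inflows, demands, or renewable output, and they enter only the right-hand sides of the constraints. Stochastic dual dynamic programming (SDDP) was developed for such problems [17]. These quantities are usually correlated over time, and their distribution has to be estimated.

The general theory bounds the resulting loss by the *first power* of the error in the model. This is the case for stability bounds based on filtration and nested distances [9, 18, 19] and for the sample average approximation bounds in [22]. It is also the case for the data-driven scheme of Park, Jia, and Hanasusanto [16], which is our starting point. Building on [8], they connect $N$ observed trajectories of a $p$-dimensional Markov process by kernel weights and solve the resulting problem by SDDP. They bound the suboptimality of the first-stage decision by $\tilde O(T^{3/2}N^{-2/(p+4)})$, where $N^{-2/(p+4)}$ is the error of kernel regression. Their bound is the same wherever the uncertainty enters the program.

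Losses of *second order* are known under additional structure. Examples include the newsvendor problem with a density bounded below [6, 14], linear-quadratic control [15], and static linear problems under margin or curvature conditions [10, 25]. For two-stage programs, the required curvature is traditionally obtained from strong convexity of the expected recourse function [21]. A general MSLP has flat directions and multiple optimal policies, so these arguments do not apply.

Dependence is a further obstacle. Under a linear time series model, the cost-to-go functions are jointly convex in the decision and the data [11]. Under general dependence, an observation also changes the forecast, and joint convexity is lost. This leads to the following question:

> *When the right-hand sides follow a dependent process, is the loss from using an estimated model of first or of second order in the estimation error?*

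We show that it is of second order for two broad classes of processes, and that the form of the dependence decides whether this remains true over long horizons. Our contributions are as follows.

1. For every log-concave process, Markov or not, the cost-to-go function becomes jointly convex once the log-density of the history is subtracted (Theorem 1). It follows that the regret of a model-based policy is at most $315\,TH^2$, in every dimension (Theorem 2).

2. For smooth Markov processes, the scenario tree of [16] with boundary-adapted weights yields a policy with regret $\tilde O(KT^3(d/N)^{4/(p+4)})$, where $d$ is the state dimension (Theorem 3). The factor $K$ is independent of $T$ for log-concave or contractive processes, and is $O(T)$ for non-expansive ones.

3. The exponent $4/(p+4)$ is optimal. If the smooth Markov dependence is unrestricted, however, no method attains an exponent above $2/(p+4)$ with constants polynomial in $T$, even for right-hand side uncertainty and a scalar state (Theorem 4).

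Table 1 compares these guarantees with the closest general ones.

**Table 1.** Guarantees for multistage programs with dependent data

| | Randomness | Data process | Bound |
|---|---|---|---|
| Pflug and Pichler [18, 19] | Lipschitz objective | general | linear in the nested distance |
| Park et al. [16] | anywhere | smooth Markov | $N^{-2/(p+4)}$, first-stage decision |
| Theorem 2 | right-hand side | log-concave | quadratic in the Hellinger distance |
| Theorem 3 | right-hand side | smooth Markov | $N^{-4/(p+4)}$, entire policy |

The proofs use several known ideas. We adapt the transport proof of the Prékopa–Leindler inequality [7, 13, 20]. The link between log-concavity and variance bounds goes back to Brascamp and Lieb [4]. Bounding a variance by an excess cost is the Bernstein condition of learning theory [2], and variance bounds have been combined with Hellinger-type distances in reinforcement learning [24].

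**Notation.** We write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, and $z^{(k)}$ is the $k$-th coordinate of $z$. A bar denotes a midpoint, as in $\bar x=(x+x')/2$. Norms are Euclidean, and $\operatorname{osc}g=\sup g-\inf g$. The Hellinger distance is given by $H^2(P,\widehat P)=\int(\sqrt{dP}-\sqrt{d\widehat P})^2$. The notation $\tilde O$ hides logarithmic factors. A function that is bounded on segments is convex if it is midpoint convex, so we check convexity only at midpoints.

## 2 Problem Statement

Let $T\ge2$, and let $x_0$ and $\xi_1$ be deterministic. The data $(\xi_2,\dots,\xi_T)$ have law $P$ on $\Xi_2\times\dots\times\Xi_T$. We fix a version of the conditional law of $\xi_{t+1}$ for every history $\xi_{[t]}$, and denote the corresponding mean and variance by $\mathbb E_t$ and $\mathbb V_t$. The cost-to-go functions are

$$
Q_t(x_{t-1},\xi_{[t]})=\min_{x_t\in X_t}\ f_t(x_{t-1},x_t,\xi_t)+\mathcal Q_{t+1}(x_t,\xi_{[t]}),\tag{1}
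$$

where $\mathcal Q_{t+1}(x_t,\xi_{[t]})=\mathbb E_t\,Q_{t+1}(x_t,\xi_{[t+1]})$ and $\mathcal Q_{T+1}=0$. The value $f_t=+\infty$ encodes infeasibility. An MSLP with right-hand side uncertainty corresponds to

$$
f_t(x_{t-1},x_t,\xi_t)=\min_{u\ge0}\big\{c_t^\top x_t+e_t^\top u:\ A_tx_t+E_tu+B_tx_{t-1}=b_t(\xi_t)\big\},
$$

where $b_t$ is affine and $u$ collects the variables local to stage $t$. The vector $\xi_t$ may also contain side information.

### 2.1 Assumptions

The following conditions on the program hold throughout, unless stated otherwise.

**(A1) Joint Convexity.** The sets $X_t\subset\mathbb R^d$ and $\Xi_t\subset\mathbb R^p$ are compact and convex. Each $f_t$ is lower semicontinuous and jointly convex in its three arguments.

**(A2) Relatively Complete Recourse.** For all $x_{t-1}\in X_{t-1}$ and $\xi_t\in\Xi_t$, some $x_t\in X_t$ has finite cost.

**(A3) Normalized Costs.** For each $t$, we have $\sum_{s\ge t}f_s\in[0,1]$ along every feasible trajectory starting in $X_{t-1}$.

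Assumption (A3) can be arranged by shifting and scaling bounded stage costs. It is a pathwise version of the normalization in [16]. Under (A1)–(A3), each $Q_t$ is Borel, takes values in $[0,1]$, and is convex and lower semicontinuous in $x_{t-1}$. Borel minimizers in (1) exist [5] and define an optimal policy $\pi^\star$.

We consider two classes of data processes.

**(A4) Log-Concave Process.** The law $P$ has a log-concave density.

This class contains Gaussian processes with any nondegenerate covariance conditioned on a box, and linear time series with bounded log-concave innovations. It also contains uniform laws on convex sets of paths, such as those defined by budget or ramping constraints.

**(A5) Smooth Markov Process.** The process is Markov, with $\Xi_t=[0,1]^p$ for $t\ge2$. The density $q_2(z)$ of $\xi_2$ and the transition densities $q_t(z\mid\xi)$, $t\ge3$, take values in $[1/M,M]$. They are twice continuously differentiable in all arguments, with partial derivatives of order one and two bounded by $M$.

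This is a quantitative form, on the cube, of the assumptions in [16]. Under (A5), $Q_t$ depends on the history only through $\xi_t$. The letter $C$ denotes constants that depend only on $M$ and $p$.

Let $\Psi_t(\xi,U)$ be the usual simulator of $q_t(\cdot\mid\xi)$. It takes $U$ uniform on $[0,1]^p$ and generates each coordinate by inverting its conditional distribution function given the earlier coordinates. The *expansion factor* $\theta$ is the least number such that

$$
\mathbb E\|\Psi_t(\xi,U)-\Psi_t(\xi',U)\|^2\le\theta^2\|\xi-\xi'\|^2\qquad\forall\,\xi,\xi',\ \forall\,t\ge3 .
$$

Appendix B shows that $\theta\le C$. We call the process *non-expansive* if $\theta\le1$ and *contractive* if $\theta<1$.

### 2.2 Regret of a Policy

A policy $\pi$ chooses decisions $y_t$ as Borel functions of $\xi_{[t]}$, starting from $y_0=x_0$, and is feasible on every path. Let $F^\pi$ be its total cost. Its *regret* and its *one-step losses* are

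$$
\mathcal R(\pi)=\mathbb E\big[F^\pi-F^{\pi^\star}\big],\qquad
\ell_t=f_t(y_{t-1},y_t,\xi_t)+\mathcal Q_{t+1}(y_t,\xi_{[t]})-Q_t(y_{t-1},\xi_{[t]})\in[0,1].
$$

The first-stage suboptimality studied in [16] is $\ell_1$.

For $x,y\in X_{t-1}$, define the *difference* and the *convexity gap*

$$
\Delta_t^{x,y}=Q_t(y,\cdot)-Q_t(x,\cdot),\qquad
G_t^{x,y}=Q_t(x,\cdot)+Q_t(y,\cdot)-2Q_t\big(\tfrac{x+y}2,\cdot\big)\in[0,2].
$$

**Lemma 1 (Decomposition).** *Run $\pi^\star$ and $\pi$ on the same path, with decisions $x_t$ and $y_t$. Let $\Delta_t$ and $G_t$ refer to the pair $(x_{t-1},y_{t-1})$. On every path, $G_1=0$ and*

$$
F^\pi-F^{\pi^\star}=\sum_{t=1}^T\ell_t+\sum_{t=2}^T\big(\Delta_t-\mathbb E_{t-1}\Delta_t\big),\tag{2}
$$

$$
\mathbb E_tG_{t+1}\le G_t+\ell_t\qquad(t<T).\tag{3}
$$

*In particular, $\mathcal R(\pi)=\mathbb E\sum_t\ell_t$.*

*Proof.* Summing the definition of $\ell_t$ over $t$ for both policies gives (2), which is the performance difference identity [12]. For (3), the decision $(x_t+y_t)/2$ is feasible from $(x_{t-1}+y_{t-1})/2$. Suppressing the data, (A1) gives

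$$
2Q_t\big(\tfrac{x_{t-1}+y_{t-1}}2\big)\le f_t(x_{t-1},x_t)+f_t(y_{t-1},y_t)+2\mathcal Q_{t+1}\big(\tfrac{x_t+y_t}2\big).
$$

The right-hand side equals $Q_t(x_{t-1})+Q_t(y_{t-1})+\ell_t-\mathbb E_tG_{t+1}$. □

## 3 Quadratic Stability

### 3.1 Convexity of the Cost-to-go Functions

Under (A4), let $\varphi_T$ be the log-concave density of $P$, and define the marginals by $\varphi_t(\zeta)=\int\varphi_{t+1}(\zeta,z)\,dz$. They are log-concave by Prékopa's theorem [20]. At histories with $\varphi_t(\zeta)>0$, we use the conditional density $\varphi_{t+1}(\zeta,\cdot)/\varphi_t(\zeta)$.

The functions $Q_t$ need not be convex in the data. For example, let $(\xi_2,\xi_3)$ be uniform on the region under a strictly concave function $g:[0,1]\to(0,1]$, and let the only cost be $\xi_3$. Then $Q_2=g(\xi_2)/2$ is strictly concave. The next theorem shows that the curvature of the log-density always compensates for this, with a coefficient that does not grow with the horizon.

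**Theorem 1 (Convexity under Dependence).** *Under (A4), for every $t\ge2$, the function*

$$
(x,\zeta)\ \mapsto\ Q_t(x,\zeta)-\log\varphi_t(\zeta)
$$

*is jointly convex on $X_{t-1}\times\{\varphi_t>0\}$.*

The proof is in Appendix A. For smooth Markov processes, a quadratic correction plays the same role, but its size depends on $\theta$.

**Lemma 2 (Markov Semiconvexity).** *Under (A5), for every $t\ge2$, the function $Q_t(x,\xi)+\kappa_t\|\xi\|^2$ is jointly convex, where $\kappa_T=0$ and $\kappa_t=\theta^2\kappa_{t+1}+C$.*

The proof is in Appendix B.

### 3.2 Conditional Variance

The analysis in [16] is governed by the conditional variance of $Q_t$. Decisions depend only on differences of $Q_t$, and the variance of a difference turns out to be controlled by the convexity gap. With $C\ge35$ sufficiently large, set

$$
K=35\ \text{ under (A4)},\qquad K=C\sum_{k=0}^{T-2}\theta^{2k}\ \text{ under (A5)}.\tag{4}
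$$

If both assumptions hold, we take $K=35$.

**Proposition 1 (Variance Bound).** *Suppose that (A4) or (A5) holds. For all $t\ge2$, all $x,y\in X_{t-1}$, and every history of positive density,*

$$
\mathbb V_{t-1}\big[\Delta_t^{x,y}\big]\le K\,\mathbb E_{t-1}\big[G_t^{x,y}\big].
$$

The proof is in Appendix C. The proposition explains why strong convexity is not needed. If the expected cost-to-go is affine between two decisions, their cost difference is not random, and no estimation error can affect it.

### 3.3 Out-of-sample Performance

**Theorem 2 (Quadratic Stability).** *Suppose that (A4) or (A5) holds. Every policy $\pi$ satisfies*

$$
\mathbb E\big[(F^\pi-F^{\pi^\star})^2\big]\le2(K+1)\,T\,\mathcal R(\pi).\tag{5}
$$

*Let $\widehat P$ be any probability measure on $\Xi_2\times\dots\times\Xi_T$, and let $\widehat\pi$ be any policy whose expected cost under $\widehat P$ is within $\tau$ of the minimum. Then*

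$$
\mathcal R(\widehat\pi)\le9KT\,H^2(P,\widehat P)+2\tau .\tag{6}
$$

*Under (A4), the right-hand side is $315\,TH^2(P,\widehat P)+2\tau$.*

The proof is in Appendix D. For comparison, the bound that holds for all bounded costs is $2H+\tau$.

The power two cannot be increased. Take the cost $|x-\xi|$ with $\xi$ uniform on $[0,1]$, and let $\widehat P$ have density $1+\epsilon\operatorname{sign}(\xi-\frac12)$. Then $H^2\le\epsilon^2$, and the regret is $\epsilon^2/(2+2\epsilon)^2$.

By (6), any bound on the squared Hellinger error of a fitted time series model becomes a regret bound of the same order. The simplest instance is the following.

**Corollary 1.** *Suppose that $P$ satisfies (A4) and belongs to a finite family $\mathcal P$ of densities. Select $\widehat P\in\mathcal P$ by maximum likelihood from $N$ independent trajectories, and let $\widehat\pi$ be optimal for $\widehat P$. With probability at least $1-\delta$,*

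$$
\mathcal R(\widehat\pi)\le 630\,T\log(|\mathcal P|/\delta)/N .
$$

## 4 Data-Driven SDDP

A scenario tree is singular with respect to $P$, so (6) gives no information about it. In this section we obtain the quadratic rate for such a tree directly from Proposition 1.

We assume (A5) and observe $N$ independent trajectories $\xi^1_{[T]},\dots,\xi^N_{[T]}$. As in [16], we suppose that each $X_t$ has diameter at most $D$ and that each $Q_t$ is $L$-Lipschitz in $x_{t-1}$. These two constants enter only through a logarithm.

### 4.1 Approximate MSLP Problem

For $\delta\in(0,1)$ and $N\ge\Lambda$, let

$$
\Lambda=2d\log(1+8LDN)+\log(8TN^2/\delta),\qquad h=1\big/\big\lfloor(N/\Lambda)^{1/(p+4)}\big\rfloor .
$$

Ordinary kernel weights have a bias of order $h$ near the boundary of the support. Negative weights could remove this bias but would destroy convexity. We shrink the window instead, so that it remains symmetric.

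Partition $[0,1]^p$ into cubic cells of side $h^2$. For a point $\xi$, let $\xi_\circ$ be the center of its cell, and put

$$
r_k=\min\{h,\ \xi_\circ^{(k)},\ 1-\xi_\circ^{(k)}\},\qquad v(\xi)=\prod_{k=1}^pr_k .
$$

If $v(\xi)\ge h^{p+2}$, let $\mathcal B(\xi)$ be the box with center $\xi_\circ$ and half-widths $r_k$. Otherwise, let it be the box with center $\xi_\circ$ and half-widths $h$, intersected with the cube.

The weights $\widehat w^j_{t+1}(\xi)$ are uniform on the set $\{j:\xi_t^j\in\mathcal B(\xi)\}$. They all equal $1/N$ if this set is empty or if $t=1$. The approximate problem is

$$
V_t(x_{t-1},\xi)=\min_{x_t\in X_t}\ f_t(x_{t-1},x_t,\xi)+\sum_{j=1}^N\widehat w^j_{t+1}(\xi)\,V_{t+1}(x_t,\xi^j_{t+1}),\tag{7}
$$

where the sum is omitted at $t=T$. This is the recombining tree of [16], with $N$ nodes per stage and different weights, so the same SDDP cuts are valid. Let $\widehat\pi$ be the policy that solves (7) at each observed state.

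### 4.2 Out-of-sample Performance

**Theorem 3 (Suboptimality Bound).** *Suppose that (A5) holds and $N\ge C\Lambda$. With probability at least $1-\delta$, the first-stage suboptimality and the regret of $\widehat\pi$ satisfy*

$$
\ell_1\le CKT^2\Big(\frac\Lambda N\Big)^{\frac4{p+4}},\qquad
\mathcal R(\widehat\pi)\le CKT^3\Big(\frac\Lambda N\Big)^{\frac4{p+4}} .
$$

The proof is in Appendix E. For fixed $T$, the number of trajectories that suffices for accuracy $\epsilon$ falls from $\tilde O(\epsilon^{-(p+4)/2})$ to $\tilde O(\epsilon^{-(p+4)/4})$. For log-concave or contractive processes, the regret bound has the order in $T$ and $N$ of the square of the bound in [16], and it covers the decisions at all stages. The method does not need to know $K$ or $\theta$.

## 5 Lower Bounds

A learning method maps $N$ trajectories to a policy. It may know the program and may randomize. For a given program, let $\mathcal R_N^\star(M)$ be the infimum, over all methods, of the worst expected regret over the processes satisfying (A5) with constant $M$.

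**Theorem 4 (Minimax Rates).** *In the following statements, $d=L=1$, $D\le2$, and $c>0$ depends only on $p$ and $\alpha$.*

*(a) For an absolute constant $M$, there is a three-stage MSLP satisfying (A1)–(A3) with $\mathcal R^\star_N(M)\ge cN^{-4/(p+4)}$ for all $N$. The bound persists if only non-expansive processes are allowed.*

*(b) For the same $M$, there is a three-stage linear program with one random cost coefficient, satisfying (A2) and (A3), with $\mathcal R^\star_N(M)\ge cN^{-2/(p+4)}$ for all $N$.*

*(c) For every $\alpha>0$ there is an $M$ with the following property. For every $N$, some MSLP with right-hand side uncertainty, satisfying (A1)–(A3) and having $T\le c^{-1}+\log_2N$ stages, has*

$$
\mathcal R^\star_N(M)\ge c\,N^{-\frac2{p+4}-\alpha}.
$$

The proof is in Appendix F. Parts (a) and (b) follow from the standard hypercube argument [1, 23]. They show that the exponent in Theorem 3 is optimal and that joint convexity cannot be dropped. They apply to all methods, including distributionally robust ones.

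Part (c) requires a new construction. It shows that (A5) alone admits no bound of the form $C\operatorname{poly}(T)N^{-r}$ with $r>2/(p+4)$. In particular, the geometric growth of $K$ in (4) cannot be replaced by polynomial growth.

The construction uses an expected cost-to-go of the form $\psi(\xi)x+\lambda x^2/2$. The marginal value $\psi$ acts as a random price, and only the curvature $\lambda$ makes errors second order. A suitable convex stage cost replaces $\psi$ by a smoothed version of its sign and leaves curvature only where $\psi$ is near zero. If the forecast changes rapidly with the data, this event is rare. Repeating the step removes curvature much faster than it reduces the cost at stake.

## 6 Conclusion

For multistage programs with uncertain right-hand sides, the loss from an estimated model is of second order under both log-concave and smooth Markov dependence. In the Markov case, this determines the minimax regret up to logarithms for every fixed horizon $T\ge3$. Over long horizons, the improvement persists for log-concave and non-expansive processes, while other smooth processes can remove almost all of it.

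Several questions remain open. We have not shown that the powers of $T$ are sharp, and we do not know whether the factor $T$ in (6) is needed under (A4). Our lower bounds concern entire policies, so the first-stage decision alone might be learned faster. Finally, the results are statistical and do not bound the number of SDDP iterations.

# Appendices

## A Proof of Theorem 1

We use the following classical step from the transport proof of the Prékopa–Leindler inequality [7, 13].

**Lemma 3.** *For probability densities $q,q'$ on $\mathbb R^p$, there is a pair $(Z,Z')$ with these marginal densities such that every Borel function $g\ge0$ satisfies*

$$
\int g(z)\,dz\ \ge\ \mathbb E\Big[g(\bar Z)\big/\sqrt{q(Z)\,q'(Z')}\Big].
$$

*Proof.* For $p=1$, let $Z(u)$ and $Z'(u)$ be the two quantile functions, with $u$ uniform on $(0,1)$. Their derivatives equal $1/q(Z)$ and $1/q'(Z')$ almost everywhere. The increasing function $\bar Z$ therefore has derivative at least $1/\sqrt{q(Z)q'(Z')}$. The claim follows from $\int g\ge\int_0^1g(\bar Z)\frac{d\bar Z}{du}\,du$.

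For $p>1$, couple the first coordinates in this way. Given them, couple the remaining coordinates by induction, using the two conditional densities. Apply the one-dimensional inequality to $s\mapsto\int g(s,w)\,dw$, and then the induction hypothesis to the inner integral. □

In particular, if $g(\bar z)\ge\sqrt{g_0(z)g_1(z')}$ for all $z,z'$, with $g_0,g_1\ge0$ integrable, then

$$
\Big(\int g\Big)^2\ge\int g_0\int g_1 .\tag{A.1}
$$

This is the Prékopa–Leindler inequality.

*Proof of Theorem 1.* We prove a stronger statement by backward induction. Let $x,x'\in X_{t-1}$, and let $\zeta,\zeta'$ be histories through stage $t$ with positive density. Let $m$ be any upper bound on $\sum_{s\ge t}f_s$ over the feasible trajectories that start from $\bar x$. We claim that

$$
\varphi_t(\bar\zeta)\big[m-Q_t(\bar x,\bar\zeta)\big]\ \ge\ \sqrt{\varphi_t(\zeta)\varphi_t(\zeta')}\,\Big[m-\tfrac12Q_t(x,\zeta)-\tfrac12Q_t(x',\zeta')\Big].\tag{A.2}
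$$

Let $y$ and $y'$ be optimal decisions at $(x,\zeta)$ and $(x',\zeta')$, and let $\xi,\xi'$ be the last entries of the two histories. By (A1),

$$
f_t(\bar x,\bar y,\bar\xi)\le\tfrac12f_t(x,y,\xi)+\tfrac12f_t(x',y',\xi').\tag{A.3}
$$

The number $m'=m-f_t(\bar x,\bar y,\bar\xi)$ bounds the remaining cost of every feasible trajectory from $\bar y$. We first show that

$$
\varphi_t(\bar\zeta)\big[m'-\mathcal Q_{t+1}(\bar y,\bar\zeta)\big]\ge\sqrt{\varphi_t(\zeta)\varphi_t(\zeta')}\,\Big[m'-\tfrac12\mathcal Q_{t+1}(y,\zeta)-\tfrac12\mathcal Q_{t+1}(y',\zeta')\Big].\tag{A.4}
$$

*Stage $t=T$.* Here $\mathcal Q_{T+1}=0$ and $m'\ge0$, so (A.4) follows from the log-concavity of $\varphi_T$.

*Stage $t<T$.* The left-hand side of (A.4) is the integral of the nonnegative function

$$
g(z)=\varphi_{t+1}(\bar\zeta,z)\big[m'-Q_{t+1}(\bar y,\bar\zeta,z)\big].
$$

Let $q$ and $q'$ be the conditional densities of $\xi_{t+1}$ given $\zeta$ and $\zeta'$, and take $(Z,Z')$ from Lemma 3. By (A.2) at stage $t+1$, almost surely

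$$
\frac{g(\bar Z)}{\sqrt{q(Z)q'(Z')}}\ge\sqrt{\varphi_t(\zeta)\varphi_t(\zeta')}\,\Big[m'-\tfrac12Q_{t+1}(y,\zeta,Z)-\tfrac12Q_{t+1}(y',\zeta',Z')\Big].
$$

Taking expectations and applying Lemma 3 proves (A.4).

Since $\bar y$ is feasible, $m-Q_t(\bar x,\bar\zeta)\ge m'-\mathcal Q_{t+1}(\bar y,\bar\zeta)$. By (A.3), the right-hand side of (A.4) is at least that of (A.2). This completes the induction.

Finally, take $m=1$ and put $r=\sqrt{\varphi_t(\zeta)\varphi_t(\zeta')}/\varphi_t(\bar\zeta)\in(0,1]$. Let $\bar Q\ge0$ be the average of $Q_t(x,\zeta)$ and $Q_t(x',\zeta')$. Then (A.2) gives

$$
Q_t(\bar x,\bar\zeta)-\bar Q\le(1-r)(1-\bar Q)\le1-r\le-\log r .
$$

This is midpoint convexity of $Q_t-\log\varphi_t$. □

## B Proof of Lemma 2

Fix a transition density $q$ and its simulator $\Psi$. In this appendix, the constants in $O(\cdot)$ depend only on $M$ and $p$.

Factor $q(z\mid\xi)=\prod_kq^k(z^{(k)}\mid z^{(<k)},\xi)$. Each factor is a ratio of marginals of $q$. It is therefore bounded above and below and has bounded derivatives up to order two. The simulator is defined by

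$$
\int_0^{\Psi^{(k)}}q^k(s\mid\Psi^{(<k)},\xi)\,ds=u^{(k)} .
$$

By the implicit function theorem and induction on $k$, $\Psi$ has bounded derivatives up to order two. In particular, $\theta\le C$. The Jacobian of $\Psi$ in $u$ is triangular, with diagonal entries

$$
J_k(\xi,u)=1/q^k(\Psi^{(k)}\mid\Psi^{(<k)},\xi).
$$

These entries are bounded above and below, and they also have bounded derivatives up to order two.

Fix $\xi,\xi'$, and let $r=\|\xi-\xi'\|$ and $S(u)=\frac12[\Psi(\xi,u)+\Psi(\xi',u)]$. The map $S$ is triangular, and its $k$-th component increases from $0$ to $1$ in $u^{(k)}$. It is thus a diffeomorphism of the cube. Taylor expansion about $\bar\xi$ gives $S(u)=\Psi(\bar\xi,u)+O(r^2)$ and

$$
\det\nabla S(u)=\prod_kJ_k(\bar\xi,u)+O(r^2)=\frac1{q(\Psi(\bar\xi,u)\mid\bar\xi)}+O(r^2)=\frac1{q(S(u)\mid\bar\xi)}+O(r^2).
$$

The density of $S(U)$ at $S(u)$ is $1/\det\nabla S(u)$. It therefore differs from $q(\cdot\mid\bar\xi)$ by at most $C_1r^2$ everywhere, where $C_1$ depends only on $M$ and $p$.

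We now use backward induction. The function $Q_T$ is jointly convex by (A1). Suppose the lemma holds at stage $t+1$, and let $Z=\Psi_{t+1}(\xi,U)$ and $Z'=\Psi_{t+1}(\xi',U)$. For $y,y'\in X_t$,

$$
Q_{t+1}(y,Z)+Q_{t+1}(y',Z')\ge2Q_{t+1}(\bar y,\bar Z)-\tfrac12\kappa_{t+1}\|Z-Z'\|^2 .
$$

Take expectations, and use $\bar Z=S(U)$ and $0\le Q_{t+1}\le1$. This gives

$$
\mathcal Q_{t+1}(y,\xi)+\mathcal Q_{t+1}(y',\xi')\ge2\mathcal Q_{t+1}(\bar y,\bar\xi)-\tfrac12\big(\theta^2\kappa_{t+1}+4C_1\big)r^2 .
$$

Hence $\mathcal Q_{t+1}(y,\xi)+\kappa_t\|\xi\|^2$ is jointly convex, with $\kappa_t=\theta^2\kappa_{t+1}+4C_1$. Adding $f_t$ and minimizing over $y$ preserves joint convexity. □

## C Proof of Proposition 1

Fix the history through stage $t-1$, and let $\mu$ be the conditional law of $\xi_t$. We choose $\beta\in(0,1]$ and a weight $\nu(z)$ such that $e^{-\beta Q_t(x,z)}\nu(z)$ is log-concave in $(x,z)$. Let $\chi$ be the ratio of the supremum to the infimum of $d\mu/d\nu$.

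- Under (A4), take $\beta=1$ and let $\nu$ be the density of $\mu$. Log-concavity follows from Theorem 1, and $\chi=1$.
- Under (A5), take $\beta=1/(1+\kappa_t)$ and $\nu(z)=e^{-\beta\kappa_t\|z\|^2}$ on the cube. Log-concavity follows from Lemma 2, and $\chi\le M^2e^p$.

Write $\Delta=\Delta_t^{x,y}$ and $G=G_t^{x,y}$. Let $\rho$ be the probability density proportional to $e^{-\beta(Q_t(x,z)+Q_t(y,z))/2}\nu(z)$. Apply (A.1) to the functions $e^{-\beta Q_t}\nu$ at $x$, at $y$, and at their midpoint. After normalization, this reads

$$
\big(\mathbb E_\rho e^{\beta G/2}\big)^2\ \ge\ \mathbb E_\rho e^{\beta\Delta/2}\ \mathbb E_\rho e^{-\beta\Delta/2}.
$$

If $\Delta'$ is an independent copy of $\Delta$, the right-hand side equals

$$
\mathbb E\cosh\big(\beta(\Delta-\Delta')/2\big)\ge1+\tfrac14\beta^2\,\mathbb V_\rho[\Delta].
$$

Since $0\le\beta G\le2$, the left-hand side is at most

$$
\mathbb E_\rho e^{\beta G}\le1+\tfrac12(e^2-1)\beta\,\mathbb E_\rho G .
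$$

Thus $\mathbb V_\rho[\Delta]\le2(e^2-1)\beta^{-1}\mathbb E_\rho G$.

Let $m_-\le d\mu/d\rho\le m_+$, where we can take $m_+/m_-\le e\chi$. A variance is the least mean squared deviation from a constant, so $\mathbb V_\mu[\Delta]\le m_+\mathbb V_\rho[\Delta]$. Since $G\ge0$, we also have $\mathbb E_\rho G\le\mathbb E_\mu G/m_-$. As $2e(e^2-1)<35$,

$$
\mathbb V_\mu[\Delta]\le35\,\chi\,\beta^{-1}\,\mathbb E_\mu G .
$$

In both cases, the constant is at most the value of $K$ in (4). □

## D Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Iterating (3) gives $\mathbb EG_t\le\mathcal R(\pi)$ for every $t$. The second sum in (2) is a sum of martingale differences. By Proposition 1, its second moment is

$$
\sum_{t=2}^T\mathbb E\,\mathbb V_{t-1}[\Delta_t]\le K\sum_{t=2}^T\mathbb EG_t\le KT\,\mathcal R(\pi).
$$

The first sum lies in $[0,T]$ and has mean $\mathcal R(\pi)$, so its second moment is at most $T\mathcal R(\pi)$. This proves (5).

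For (6), let $Y=F^{\widehat\pi}-F^{\pi^\star}\in[-1,1]$ and $R=\mathcal R(\widehat\pi)$. By assumption, $\int Y\,d\widehat P\le\tau$. We have

$$
dP-d\widehat P=2\sqrt{dP}\,\big(\sqrt{dP}-\sqrt{d\widehat P}\big)-\big(\sqrt{dP}-\sqrt{d\widehat P}\big)^2 .
$$

The Cauchy–Schwarz inequality and (5) then give

$$
R-\tau\le2H\sqrt{\mathbb EY^2}+H^2\le\tfrac12R+\big(4(K+1)T+1\big)H^2 .
$$

Since $K\ge35$, we have $8(K+1)T+2\le9KT$, and (6) follows. □

*Proof of Corollary 1.* Fix $P'\in\mathcal P$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $P'$ has likelihood at least that of $P$ is at most

$$
\big(1-H^2(P,P')/2\big)^N\le e^{-NH^2(P,P')/2}.
$$

By a union bound, $H^2(P,\widehat P)\le2\log(|\mathcal P|/\delta)/N$ with probability at least $1-\delta$. Now apply (6). □

## E Proof of Theorem 3

Write $P_tg(\xi)$ for the true conditional mean of $g(\xi_t)$ given $\xi_{t-1}=\xi$. Write $\widehat P_tg(\xi)=\sum_j\widehat w_t^j(\xi)g(\xi_t^j)$. Define the local error levels

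$$
\varepsilon_1=h^4,\qquad\varepsilon_t(\xi)=\min\{h^{p+4}/v(\xi),\ h^2\}\in[h^4,h^2]\quad(t\ge2).
$$

We have $\Lambda/N\le h^{p+4}$ and $h\le2(\Lambda/N)^{1/(p+4)}$. Since $N\ge C\Lambda$, we may assume that $h^2\le1/(8M)$.

**Step 1: Concentration.** Fix $t\ge2$, a cell, and a bounded Borel function $g$. We show that, for all $\xi$ in the cell,

$$
|(\widehat P_t-P_t)g(\xi)|\le C\sqrt{\varepsilon_{t-1}(\xi)\,\mathbb V_{t-1}[g]}+C\,\varepsilon_{t-1}(\xi)\operatorname{osc}g .\tag{E.1}
$$

The bound can fail on an event of probability $e^{-\Lambda}$ that does not depend on $g$, and on a further event of probability $2e^{-\Lambda}$. We use Bernstein's inequality [3]: with probability at least $1-2e^{-\Lambda}$, the mean of $n$ independent copies of $g$ is within $\sqrt{2\Lambda\mathbb V[g]/n}+\Lambda\operatorname{osc}g/(3n)$ of its expectation. For $t=2$, this gives (E.1) at once.

Let $t\ge3$. The marginal density $\bar q$ of $\xi_{t-1}$ lies in $[1/M,M]$ and is $C$-Lipschitz. Let $\mathcal B$ be the box of the cell, and let $n$ be the number of samples $\xi_{t-1}^j$ in it. Then $\mathbb En\ge Nh^{p+2}/M\ge8\Lambda$. By the Chernoff bound, $n\ge\mathbb En/2$ except with probability $e^{-\Lambda}$. In that case,

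$$
\Lambda/n\le2Mh^{p+4}/\operatorname{vol}\mathcal B\le2M\varepsilon_{t-1}(\xi).
$$

Given which samples fall in $\mathcal B$, their successors are independent with density

$$
q_{\mathcal B}(z)=\int_{\mathcal B}q_t(z\mid\zeta)\,\bar q(\zeta)\,d\zeta\Big/\int_{\mathcal B}\bar q(\zeta)\,d\zeta .
$$

We always have $|q_{\mathcal B}-q_t(\cdot\mid\xi)|\le Ch$. If $v(\xi)\ge h^{p+2}$, the box is symmetric about $\xi_\circ$, so its $\bar q$-weighted barycenter is within $Ch^2$ of $\xi_\circ$ and hence of $\xi$. Taylor expansion then improves the bound to $Ch^2$. In both cases, the difference is at most $C\sqrt{\varepsilon_{t-1}(\xi)}$.

Since $q_t\ge1/M$, the means of $g$ under $q_{\mathcal B}$ and $q_t(\cdot\mid\xi)$ differ by at most $C\sqrt{\varepsilon_{t-1}(\xi)\mathbb V_{t-1}[g]}$. The variance of $g$ under $q_{\mathcal B}$ is at most $M^2\mathbb V_{t-1}[g]$. Bernstein's inequality now gives (E.1).

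**Step 2: Uniformity.** Take a $1/(4LN)$-net of $X_{t-1}$ with at most $(1+8LDN)^d$ points. Apply (E.1) to $\varepsilon_t$, and to $\Delta_t^{x,y}$ and $G_t^{x,y}$ for all pairs of net points. None of these functions depends on the sample. There are at most $N^2$ cells and $T$ stages. By the choice of $\Lambda$, all the bounds hold together with probability at least $1-\delta$. We work on this event.

Proposition 1 bounds the variance of $\Delta_t^{x,y}$. Since $0\le G_t^{x,y}\le2$, we also have $\mathbb V_{t-1}[G_t^{x,y}]\le2P_tG_t^{x,y}$. Moving $x$ and $y$ to net points changes either function by at most $1/N\le h^4$. Hence, with $\eta_t=CK\varepsilon_{t-1}$, for all $x,y\in X_{t-1}$,

$$
|(\widehat P_t-P_t)g|\le\sqrt{\eta_t\,P_tG_t^{x,y}}+\eta_t\qquad\text{for }g\in\{\Delta_t^{x,y},G_t^{x,y}\}.\tag{E.2}
$$

We also need the mean of $\varepsilon_t$. In one coordinate, there are $2/h$ cells within distance $h$ of an endpoint. Each has length $h^2$ and satisfies $h/r_k\le2/h$. Thus $\int_0^1h/r_k\le5$ and $\int\varepsilon_t\le5^ph^4$. It follows that $P_t\varepsilon_t\le Ch^4$ and $\mathbb V_{t-1}[\varepsilon_t]\le Ch^6$. Together with (E.1), this gives

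$$
P_t\varepsilon_t(\xi)\le Ch^4\quad\text{and}\quad\widehat P_t\varepsilon_t(\xi)\le Ch^4\qquad\text{for all }\xi .\tag{E.3}
$$

**Step 3: Propagation of errors.** Fix a stage $t<T$ and a state $(x,\xi)$. Run $\pi^\star$ and $\widehat\pi$ from this state on a path generated by the *estimated* kernels, and denote the expectation by $\widehat{\mathbb E}$. Lemma 1 holds on every path, so it applies to this subproblem. Put

$$
S=\widehat{\mathbb E}\sum_{s\ge t}\ell_s,\qquad g_s=\widehat{\mathbb E}\,P_sG_s,\qquad e_s=\widehat{\mathbb E}\,\eta_s(\xi_{s-1}),\qquad E=\sum_{s>t}e_s .
$$

The policy $\widehat\pi$ is optimal for the estimated kernels. Taking $\widehat{\mathbb E}$ in (2), and then using (E.2) and the Cauchy–Schwarz inequality, gives

$$
S\le-\sum_{s>t}\widehat{\mathbb E}\,(\widehat P_s-P_s)\Delta_s\le\sum_{s>t}\sqrt{e_sg_s}+E .\tag{E.4}
$$

By (E.2) and $T/4+1\le T$, we have $\widehat P_sG_s\le(1+1/T)P_sG_s+T\eta_s$. Therefore (3) gives

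$$
g_{t+1}\le\ell_t,\qquad g_{s+1}\le(1+1/T)\,g_s+Te_s+\widehat{\mathbb E}\,\ell_s .
$$

As $(1+1/T)^T\le3$, it follows that $g_s\le3(S+TE)$ for all $s$. Substituting in (E.4),

$$
S\le\sqrt{3TE\,(S+TE)}+E\le\tfrac12(S+TE)+\tfrac32TE+E,
$$

and so $S\le5TE$. By (E.3), $E\le CK(\varepsilon_t(\xi)+Th^4)$. Since $\ell_t\le S$, the one-step loss of $\widehat\pi$ at every state satisfies

$$
\ell_t\le CKT\big(\varepsilon_t(\xi)+Th^4\big).
$$

For $t=1$, this is the first claim. For the second, note that $\ell_T=0$, take expectations under the true law using (E.3), and sum over $t$. □

## F Proof of Theorem 4

**The family of processes.** Fix $\omega\in(0,1/2]$. Let $s:[0,1]\to[-1,1]$ be smooth, nondecreasing, odd about $1/2$, and equal to $\pm1$ outside the central interval of length $\omega$. Then

$$
\int|s|\ge\tfrac12,\qquad\int s(z)\,(z-\tfrac12)\,dz\in\big[\tfrac18,\tfrac14\big].\tag{F.1}
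$$

Fix a smooth, nonzero function $b\ge0$ supported in $(0,1)^p$, such that $b$, $\|\nabla b\|$, and all its second partial derivatives are at most $1/4$ in absolute value. Let $k=\lceil N^{1/(p+4)}\rceil$. For signs $\sigma_j$ indexed by $j\in\{0,\dots,k-1\}^p$, put

$$
m(\xi)=k^{-2}\sum_j\sigma_j\,b(k\xi-j).
$$

Let $\xi_2$ be uniform, and let

$$
q_3(z\mid\xi)=1+m(\xi)\,s(z^{(1)}),\qquad q_t(z\mid\xi)=1+\tfrac12\,s(\xi^{(1)})\,s(z^{(1)})\quad(t\ge4).
$$

These processes satisfy (A5), with $M$ depending only on $s$.

Flipping one sign changes only $q_3$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the laws of the $N$ trajectories before and after the flip have divergence at most $8Nk^{-p-4}\sup b^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Now draw the signs uniformly. For any fixed $\xi$ with $m(\xi)\ne0$, every data-based guess of the sign of $m(\xi)$ is wrong with probability at least $1/4$. For a fresh draw of $\xi_2$, this gives

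$$
\mathbb E\big[|m(\xi_2)|^i\,\mathbf 1\{\text{wrong guess}\}\big]\ge\tfrac14k^{-2i}\int b^i\qquad(i=1,2).\tag{F.2}
$$

In each program below, $f_1=f_2=0$. We use the bound $\mathcal R(\pi)\ge\mathbb E\ell_2$ and read the stage-two decision $x$ as a guess of the sign of $m=m(\xi_2)$.

**Part (a).** Take $\omega=1/2$, $X_2=[0,1]$, and $f_3=|x-\xi_3^{(1)}|$. The convex function $\mathcal Q_3(\cdot,\xi_2)$ has derivative $-m\int|s|$ at $1/2$ and second derivative at most $3$. Moving from $1/2$ by $m\int|s|/3$ therefore lowers it by at least $m^2/24$. If $m(x-\frac12)\le0$, its value at $x$ is at least its value at $1/2$, so $\ell_2\ge m^2/24$. Now apply (F.2) with $i=2$.

Implicit differentiation of the simulator gives $\|\nabla_\xi\Psi_3\|\le\|\nabla m\|\le1$, so these processes are non-expansive.

**Part (b).** Take $\omega=1/2$, $X_2=[-1,1]$, and $f_3=\frac12-(\xi_3^{(1)}-\frac12)x$. If $mx\le0$, then $\ell_2\ge|m|/8$ by (F.1). Now apply (F.2) with $i=1$.

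**Part (c).** The proof has four steps.

*Step 1: A stage cost that thresholds the marginal value.* Fix a smooth, odd, nondecreasing function $u:\mathbb R\to[-1,1]$ with $u=1$ on $[1/8,\infty)$. For $0<\lambda\le1/4$, $|x|\le1$, and $\psi\in\mathbb R$, let

$$
W(x,\psi)=-\tfrac12\psi^2+a\,u(\psi)\,x+4a^2\lambda\,u'(\psi)^2x^2 .
$$

Then $W_{xx}=8a^2\lambda u'^2$ and $W_{x\psi}=au'(1+16a\lambda u''x)$. Choose an absolute constant $a\in(0,1/2]$ so small that $8a\sup u'^2\le1$ and, for all such $\lambda,x,\psi$,

$$
|W_x|\le1,\qquad|W_\psi+\psi|\le\tfrac12,\qquad-2\le W_{\psi\psi}\le0,\qquad|W_{x\psi}|\le2a|u'| .
$$

The function $\widetilde W=W+\psi^2/(2\lambda)$ is jointly convex. Indeed, $\widetilde W_{\psi\psi}\ge1/(2\lambda)$, and hence

$$
\widetilde W_{xx}\widetilde W_{\psi\psi}\ge4a^2u'^2\ge\widetilde W_{x\psi}^2 .
$$

For $x,y\in[-1,1]$, define

$$
g_\lambda(x,y)=\sup_\psi\big\{W(x,\psi)-\psi y\big\}-\tfrac12\lambda y^2=\sup_w\Big\{\widetilde W(x,w-\lambda y)-\frac{w^2}{2\lambda}\Big\}.
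$$

The two expressions agree under the substitution $w=\psi+\lambda y$. The second shows that $g_\lambda$ is jointly convex. The first supremum is attained where $W_\psi=y$, and so at a point with $|\psi|\le3/2$. Thus $g_\lambda$ is $1$-Lipschitz in $x$ and $2$-Lipschitz in $y$, and $\operatorname{osc}g_\lambda\le6$.

For $|\psi|\le1/2$, we have

$$
\min_{|y|\le1}\Big\{g_\lambda(x,y)+\psi y+\tfrac12\lambda y^2\Big\}=W(x,\psi).\tag{F.3}
$$

The inequality $\ge$ holds by the definition of $g_\lambda$. Equality holds at $y=W_\psi(x,\psi)\in[-1,1]$, because $W$ is concave in $\psi$.

*Step 2: The program.* Let $X_t=[-1,1]$ and $\gamma_t=a^{T-t}/16$. Set

$$
f_T=2\gamma_T\big(\tfrac14x_{T-1}+2\xi_T^{(1)}-1\big)^2,\qquad
f_t=\gamma_{t+1}\big[g_{\lambda_{t+1}}(x_{t-1},x_t)-\min g_{\lambda_{t+1}}\big]\quad(3\le t<T),
$$

where the numbers $\lambda_t$ are defined recursively below. These costs are jointly convex and nonnegative, and their sum is at most $12/16+25/128<1$. Each is $1$-Lipschitz in $x_{t-1}$, and therefore so is each $Q_t$.

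We claim that, for $3\le t\le T$ and $z=\xi_t^{(1)}$,

$$
Q_t(x,\xi_t)=\gamma_t\big[\Gamma_t(z)\,x+\tfrac12\Upsilon_t(z)\,x^2\big]+w_t(z).\tag{F.4}
$$

Here $\Gamma_t$ is odd about $1/2$, the functions $\Upsilon_t$ and $w_t$ are even about $1/2$, and

$$
\rho_t:=\tfrac12\int s\,\Gamma_t\in\big[\tfrac18,\tfrac12\big],\qquad\lambda_t:=\int\Upsilon_t\in\big(0,\tfrac14\omega^{T-t}\big].
$$

At $t=T$, we have $\Gamma_T=2z-1$ and $\Upsilon_T=1/4$, and the claim follows from (F.1).

Suppose that it holds at stage $t+1\ge4$. By parity,

$$
\mathcal Q_{t+1}(y,\xi_t)=\gamma_{t+1}\big[\psi y+\tfrac12\lambda_{t+1}y^2\big]+\text{const},\qquad\psi=\rho_{t+1}s(z).
$$

Then (F.3) gives (F.4) at stage $t$, with

$$
\Gamma_t=u(\rho_{t+1}s),\qquad\Upsilon_t=8a\lambda_{t+1}\,u'(\rho_{t+1}s)^2,\qquad w_t=\text{const}-\tfrac12\gamma_{t+1}\rho_{t+1}^2s^2 .
$$

Outside the central interval, $s\Gamma_t=1$ and $\Upsilon_t=0$. Inside it, $0\le s\Gamma_t\le1$ and $0\le\Upsilon_t\le\lambda_{t+1}$, and $\Upsilon_t$ is not identically zero. Hence $\rho_t\in[1/4,1/2]$ and $0<\lambda_t\le\omega\lambda_{t+1}$. This proves the claim. The program does not depend on the signs $\sigma_j$.

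*Step 3: The regret.* By (F.4) and parity,

$$
\mathcal Q_3(x,\xi_2)=\gamma_3\big[2\rho_3\,m\,x+\tfrac12\lambda_3x^2\big]+\text{const}.
$$

If $mx\ge0$, comparison with the decision $-\operatorname{sign}m$ gives $\ell_2\ge\gamma_3(|m|/4-\omega^{T-3}/8)$. In all other cases, $\ell_2\ge0$.

Let $c_0=\frac14\int b$, and let $T-3$ be the least integer $n$ with $\omega^n\le c_0k^{-2}$. Then $T\le c^{-1}+\log_2N$ for a suitable $c$, and (F.2) gives

$$
\mathbb E\ell_2\ge\tfrac18\,\gamma_3\,c_0k^{-2}.
$$

Choose $\omega$ so small that $\omega^\alpha\le a$. This is possible because $a$ does not depend on $\omega$, and it fixes $M$. We obtain

$$
16\gamma_3=a^{T-3}\ge\big(\omega^{T-3}\big)^\alpha\ge\big(\omega c_0k^{-2}\big)^\alpha .
$$

Since $k\le2N^{1/(p+4)}$, the expected regret is at least $cN^{-2/(p+4)-\alpha}$.

*Step 4: Reduction to a linear program.* Replace each $f_t$ by the maximum of zero and finitely many supporting affine functions at interior points, with uniform error at most $\epsilon/T$. This preserves (A1)–(A3) and the Lipschitz bounds, and it changes the regret of every policy by at most $\epsilon$. With one epigraph variable per stage, the new program is an MSLP in which the data appear only in the right-hand sides of the last stage. Taking $\epsilon$ equal to half of the lower bound completes the proof. □
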